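# Worst-Case Runtime Analysis of the 1-ANT: When Do Fitness-Based Bounds for the (1+1) EA Carry Over?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant colony optimizer 1-ANT coincides with the (1+1) EA if its evaporation factor $\rho$ is at least about $1/3$. For smaller $\rho$, polynomial runtime bounds have been known for a few example functions only. We analyze the 1-ANT, with its usual construction graph and pheromone bounds, on arbitrary pseudo-boolean functions. Call an upper bound for the (1+1) EA *fitness-based* if it follows from fitness levels or, more generally, from the drift of a monotone function of the fitness. We prove that all polynomial fitness-based bounds yield polynomial bounds for the 1-ANT with probability $1-o(1)$ if and only if $\rho=\Omega(1/n)$, and in expectation if and only if $\rho\ge n^{-1+\Omega(1)}$. For $1/(n\ln^{1/3}n)\le\rho=o(1/n)$, the worst runtime among functions with such a bound is $n^{(1\pm o(1))/(2n\rho)^2}$ with probability $1-o(1)$. The same method shows that every linear function is optimized in expected polynomial time if $\rho=\Omega(1/(n\log n))$.

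## 1 Introduction

Runtime bounds for the evolutionary algorithm (1+1) EA are available for linear and unimodal functions (Droste, Jansen and Wegener, 2002), matchings (Giel and Wegener, 2003), spanning trees (Neumann and Wegener, 2004) and many other problems. Dorigo and Blum (2005) asked for a comparable theory of Ant Colony Optimization (ACO). The added difficulty is that an ACO algorithm has a memory. It stores earlier solutions in pheromone values, and the evaporation factor $\rho$ determines how quickly they are forgotten.

Neumann and Witt (2006) introduced the 1-ANT and proved two kinds of results. First, for $\rho\ge(n-2)/(3n-2)$ every pheromone update erases the memory. The algorithm is then the (1+1) EA and inherits its runtime on every function. Second, on the function OneMax the runtime is with high probability polynomial for $\rho=\Omega(n^{-1+\epsilon})$ and exponential for $\rho=O(n^{-1-\epsilon})$. They suggested $1/n$ as the threshold.

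Later work developed the second result. Doerr and Johannsen (2007) simplified the pheromone model and refined the transition on OneMax. Doerr, Neumann, Sudholt and Witt (2011) located the transition for LeadingOnes at $\rho=\Theta(1/(n\log n))$. They also studied the linear function BinVal, where the runtime is again superpolynomial for $\rho=o(1/(n\log n))$. General fitness-level theorems were obtained for a different algorithm, which reinforces the best solution in every iteration (Gutjahr and Sebastiani, 2008; Neumann, Sudholt and Witt, 2009). Its pheromones reach their bounds by themselves whenever the best solution stops changing. Kötzing, Neumann, Sudholt and Wagner (2011) used this property to treat all linear functions. Kergaßner, Keszocze and Wanka (2024) obtained exact runtimes for a variant with only two pheromone values.

The 1-ANT changes its pheromones only when it accepts a solution, so it may reach a state in which it neither improves nor learns. To our knowledge, no transfer theorem is known for it in the range where it has a memory. It has been open for which $\rho$ the first result of Neumann and Witt has a counterpart, and whether the example functions show the right threshold.

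We answer both questions for *fitness-based* bounds. These are the bounds for the (1+1) EA that come from the drift of a monotone function of the fitness. They include fitness-level bounds and bounds from a multiplicative decrease of the fitness distance, but not arguments about random walks on plateaus. Let $B$ be such a bound for an arbitrary function.

* For $\rho=\Omega(1/n)$, the 1-ANT needs time $O(B)$ plus a polynomial start-up time, with any fixed probability below 1. The bound on the start-up time does not depend on the function, and it is $o(n)$ for $\rho\ge7/n$.
* For $\rho=o(1/n)$, it needs superpolynomial time with probability $1-o(1)$ on a function with $B=O(\log^4n)$. If moreover $\rho\ge1/(n\ln^{1/3}n)$, the worst case for polynomial $B$ is $n^{(1\pm o(1))/(2n\rho)^2}$.
* The expected runtime has a different threshold. It is polynomial for all functions with polynomial $B$ exactly if $\rho\ge n^{-1+\Omega(1)}$.

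Thus $1/n$ is the threshold in general, although LeadingOnes tolerates a smaller $\rho$. We show that the whole class of linear functions does so as well: the expected runtime on it is polynomial for $\rho=\Omega(1/(n\log n))$.

All upper bounds come from one inequality. Roughly, it says that on any function an accepted step lowers the probability of the next acceptance by at most a constant factor. It also says that if selection biases the individual bits, this probability rises accordingly. Without such a bias, the sampling variance decays geometrically, an effect known as genetic drift (see, e.g., Doerr and Zheng, 2020). Hence no function can keep the variance large for long, and with a small variance the 1-ANT makes progress like the (1+1) EA. The start-up time arises because the acceptance probability may fall while the variance is still decaying.

Section 2 describes the algorithm, and Section 3 analyzes a single update. Section 4 contains the transfer theorem, the lower bounds and the resulting thresholds. Linear functions are treated in Section 5, using a tail estimate that is proved in the appendix.

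## 2 The Algorithm

We maximize $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge3$ and $0<\rho<1$. The construction graph of Neumann and Witt (2006) is a chain in which the ant chooses, for each bit, between two edges whose pheromone values sum to $1/(2n)$. An update replaces the value $\tau$ of an edge by $((1-\rho)\tau+\rho)/(1-\rho+2n\rho)$ if the ant used it, and by $(1-\rho)\tau/(1-\rho+2n\rho)$ otherwise. The result is restricted to $[1/(2n^2),(n-1)/(2n^2)]$.

Following Doerr and Johannsen (2007), we work with the probability $p_i$ of setting bit $i$ to 1, which is $2n$ times the corresponding pheromone value, and with

$$r:=\frac{2n\rho}{1-\rho+2n\rho}\in(0,1).$$

We identify a vector $p\in[0,1]^n$ with the product distribution that has these marginals, and write $p(y)$ and $p(A)$ for the probabilities of a point and of a set.

**Algorithm 1 (1-ANT)**

1.) Set $p:=(1/2,\dots,1/2)$ and $f^*:=-\infty$.

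2.) Sample $x$ from $p$.

3.) If $f(x)\ge f^*$, *accept* $x$: set $f^*:=f(x)$ and $p:=(1-r)p+rx$, and then move each $p_i$ to the nearest point of $[1/n,1-1/n]$.

4.) Go to 2.).

For a target value $a\le\max f$, the runtime $T$ is the number of samples up to and including the first one with $f(x)\ge a$. If no target is specified, then $a=\max f$.

Let $x^{(1)},x^{(2)},\dots$ be the accepted solutions, let $\mathcal F_t$ be generated by the first $t$ of them, and let $p^{(t)}$ be the vector after $t$ updates. Put $A_0:=\{0,1\}^n$ and $A_t:=\{y:f(y)\ge f(x^{(t)})\}$ for $t\ge1$. The *acceptance probability* and the *sampling variance* are

$$q_t:=p^{(t)}(A_t)\ge n^{-n}\qquad\text{and}\qquad V_t:=\sum_{i=1}^np^{(t)}_i\bigl(1-p^{(t)}_i\bigr)\le n/4 .$$

Given $\mathcal F_t$, the solution $x^{(t+1)}$ has distribution $p^{(t)}$ conditioned on $A_t$. Given all accepted solutions, the number of samples drawn from $p^{(t)}$ is geometric with mean $1/q_t$. With $t^*:=\min\{t\ge1:f(x^{(t)})\ge a\}$, we therefore have

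$$E\bigl(T\mid x^{(1)},x^{(2)},\dots\bigr)=\sum_{t=0}^{t^*-1}\frac1{q_t}.\tag{1}$$

Our bounds involve the quantities

$$\alpha:=\frac1{\ln\bigl(1/(1-r^2)\bigr)},\qquad m:=\lceil\alpha\ln n\rceil,\qquad\bar r:=\frac{rn}{n-1}\le\frac{3r}2 .$$

If $\rho=o(1/n)$, then $r=(1\pm o(1))2n\rho$ and $\alpha=(1\pm o(1))/(2n\rho)^2$.

## 3 The Effect of a Pheromone Update

Throughout this section, $f$ is arbitrary. We first ignore the pheromone bounds. Fix $p\in(0,1)^n$, and let $\tilde q(x)$ be the probability that a sample $y$ from $(1-r)p+rx$ satisfies $f(y)\ge f(x)$. A function $\ell(x)=\sum_i\ell_i(x_i)$ is called *admissible* for $p$ if $E(e^{\ell_i(x_i)})\le1$ for every $i$ when $x$ is sampled from $p$.

The following inequality is our main tool. Its proof views the update as a random partial copy of $x$, as is usual for the noise operator in the analysis of boolean functions (O'Donnell, 2014).

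**Lemma 1** *Let $x$ be sampled from $p$, let $\ell$ be admissible for $p$, and let $0<\theta<1$. For every non-empty $A\subseteq\{0,1\}^n$,*

$$E\left(\Bigl(\frac{e^{r\ell(x)}}{\tilde q(x)}\Bigr)^{\theta}\;\middle|\;x\in A\right)\le\frac{p(A)^{-\theta}}{1-\theta}.$$

**Proof:** For $S\subseteq\{1,\dots,n\}$, let $u_S(x)>0$ be the probability of $f(y)\ge f(x)$ when $y$ copies $x$ on $S$ and is sampled from $p$ elsewhere. Put

$$\phi_S(x):=\exp\Bigl(\sum_{i\in S}\ell_i(x_i)\Bigr),\qquad R_S(x):=\phi_S(x)/u_S(x).$$

Let $E_S$ denote expectation over a random set that contains each index independently with probability $r$. Then $\tilde q(x)=E_S(u_S(x))$ and $r\ell(x)=E_S(\ln\phi_S(x))$. Two applications of Jensen's inequality give

$$\bigl(e^{r\ell(x)}/\tilde q(x)\bigr)^\theta\le\exp\bigl(\theta E_S(\ln R_S(x))\bigr)\le E_S\bigl(R_S(x)^\theta\bigr).\tag{2}$$

Now fix $S$ and condition on the bits of $x$ in $S$. Then $x$ and $y$ have the same distribution $\nu$ on a subcube, and $u_S(x)=\nu(\{y:f(y)\ge f(x)\})$. We claim that $\nu(u_S\le z)\le z$ for all $z>0$. Indeed, if this event is non-empty, let $x'$ be an element of it with smallest $f$-value. The event is contained in $\{f\ge f(x')\}$, which has probability $u_S(x')\le z$.

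Since $\phi_S$ depends only on the bits in $S$, removing the condition yields

$$\mathrm{Prob}(R_S\ge z)=\mathrm{Prob}(u_S\le\phi_S/z)\le E(\phi_S)/z\le1/z,$$

where the last step uses independence and admissibility. Hence

$$E\bigl(1_A\,R_S^\theta\bigr)\le\int_0^\infty\min\{p(A),z^{-1/\theta}\}\,dz=\frac{p(A)^{1-\theta}}{1-\theta}.$$

Averaging over $S$, using (2) and dividing by $p(A)$ proves the lemma. $\square$

Next we account for the pheromone bounds. Write $p=p^{(t)}$, $x=x^{(t+1)}$ and $\tilde p=(1-r)p+rx$. If $x_i=1$, then $1/n\le\tilde p_i\le(n-1+r)/n$, and the case $x_i=0$ is symmetric. So the restriction to $[1/n,1-1/n]$ moves each entry towards $1/2$, by at most $r/n$.

**Lemma 2** *Let $t\ge0$ and $0<\theta<1$, and let $\ell$ be determined by $\mathcal F_t$ and admissible for $p^{(t)}$. Then*

$$E\left(\bigl(e^{r\ell(x^{(t+1)})}/q_{t+1}\bigr)^\theta\;\middle|\;\mathcal F_t\right)\le\frac{e^{\theta\bar r}}{1-\theta}\;q_t^{-\theta}.$$

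**Proof:** The restriction multiplies the probability of either value of a bit by at least $(n-1)/(n-1+r)\ge e^{-r/(n-1)}$. Thus $q_{t+1}\ge e^{-\bar r}\tilde q(x^{(t+1)})$, and we apply Lemma 1 with $A=A_t$. $\square$

The freedom to choose $\ell$ allows us to control $q_t$ and $V_t$ together. Let

$$g(\mu):=\mu(1-r^2)(1+r\mu).$$

**Lemma 3** *For $t\ge0$, $0\le\mu\le1$ and $0<\theta<1$,*

$$E\left(\bigl(e^{\mu V_{t+1}}/q_{t+1}\bigr)^\theta\;\middle|\;\mathcal F_t\right)\le\frac{e^{\theta(\bar r+r\mu)}}{1-\theta}\,\bigl(e^{g(\mu)V_t}/q_t\bigr)^\theta .$$

**Proof:** Let $v_i:=p_i(1-p_i)$ and $\xi_i:=x_i-p_i$. From $\tilde p_i=p_i+r\xi_i$ and $\xi_i^2=v_i+(1-2p_i)\xi_i$ we obtain

$$\tilde p_i(1-\tilde p_i)=(1-r^2)v_i+r(1-r)(1-2p_i)\xi_i.\tag{3}$$

Put $c_i:=\mu(1-r)(1-2p_i)$ and $\ell_i(x_i):=c_i\xi_i-c_i^2v_i$. Under $p$, the variable $\xi_i$ has mean 0 and variance $v_i$. As $e^z\le1+z+z^2$ for $|z|\le1$, the function $\ell$ is admissible.

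The restriction to $[1/n,1-1/n]$ adds at most $r/n$ to each term (3), and $c_i^2\le\mu^2(1-r^2)$. Therefore

$$\mu V_{t+1}\le r\mu+\mu(1-r^2)V_t+r\ell(x)+r\sum_ic_i^2v_i\le r\mu+g(\mu)V_t+r\ell(x).$$

The claim follows from Lemma 2. $\square$

Finally, a small variance makes the 1-ANT sample near its current solution. Let $H$ denote Hamming distance, and let $\gamma:=(4/r)\ln(4/r)$.

**Lemma 4** *For $t\ge1$ and every $y$, we have $p^{(t)}(y)\ge e^{-\gamma V_t}\,n^{-H(x^{(t)},y)}$. In particular, $q_t\ge e^{-\gamma V_t}$.*

**Proof:** Let $z$ be the probability under $p^{(t)}$ that a given bit agrees with $x^{(t)}$. Then $z\ge\min\{r,1-1/n\}\ge r/2$. If $z\ge1/2$, we have $\ln(1/z)\le(1-z)/z\le4z(1-z)$. If $z<1/2$, we have $z(1-z)\ge r/4$ and $\ln(1/z)\le\ln(2/r)$. In both cases $z\ge e^{-\gamma z(1-z)}$. We use this for the bits where $y$ agrees with $x^{(t)}$, and the lower bound $1/n$ for the others. $\square$

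## 4 1-ANT and (1+1) EA

The (1+1) EA mutates its current solution $x$ into $y$ with probability $M(x,y)=n^{-H(x,y)}(1-1/n)^{n-H(x,y)}$ and keeps $y$ if $f(y)\ge f(x)$. We call $B$ a *fitness-based bound* for $(f,a)$ if there is a function $h\colon\{0,1\}^n\to[0,B]$ such that $f(y)\ge f(x)$ implies $h(y)\le h(x)$, and

$$\sum_{y:\,f(y)\ge f(x)}M(x,y)\bigl(h(x)-h(y)\bigr)\ge1\qquad\text{whenever }f(x)<a.\tag{4}$$

By additive drift (He and Yao, 2001), the (1+1) EA then reaches the target after at most $B$ mutations in expectation.

Two standard methods produce such bounds. In the fitness-level method, the search space is split into levels $1,\dots,d$ of increasing fitness, the last one being the target, and level $j$ is left upwards with probability at least $s_j$. Here we take $h=\sum_{j=i}^{d-1}1/s_j$ on level $i$. In the multiplicative method (Neumann and Wegener, 2004; Doerr, Johannsen and Winzen, 2012), the integer-valued distance $\Delta=\max f-f$ decreases by at least $\delta\Delta$ in expectation. Here we take $h=(1+\ln\Delta)/\delta$ for $\Delta\ge1$ and $h=0$ otherwise. Bounds for consecutive fitness ranges can be added.

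For example, unimodal functions with $d$ values have $B=O(nd)$. On graphs with $n$ edges, the analysis of Neumann and Wegener (2004) gives $B=O(n^2\log(nw_{\max}))$ for minimum spanning trees with positive integer weights up to $w_{\max}$. That of Giel and Wegener (2003) gives $B=O(n^{2\lceil1/\epsilon\rceil})$ for $(1+\epsilon)$-approximate maximum matchings.

### 4.1 Upper Bounds

We first bound the remaining time from an arbitrary point of a run.

**Lemma 5** *There is a number $K\le\exp\bigl(O(r^{-4}\ln^2(2/r))\bigr)$, depending on $r$ only, with the following property. If $B$ is a fitness-based bound for $(f,a)$, then for all $t\ge1$,*

$$E\Bigl(\sum_{s=t}^{t^*-1}\frac1{q_s}\Bigm|\mathcal F_t\Bigr)\le\frac{2e^{rV_t/4}}{q_t}+KB .$$

**Proof:** Let $\mu:=r/4$, $\mu':=\mu(1+r^2/4)\le r/2$ and $\Phi_s:=e^{\mu V_s}/q_s$. Define $\theta\in(0,1)$ by $(1-\theta)(\mu+\gamma)=\theta(\mu'-\mu)$, and put

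$$C:=\frac{e^2}{1-\theta}=e^2\Bigl(1+\frac{16(\mu+\gamma)}{r^3}\Bigr).$$

Lemma 4 gives $\Phi_s\le e^{(\mu+\gamma)V_s}$ for $s\ge1$. Consequently,

$$\Phi_{s+1}=\Phi_{s+1}^\theta\,\Phi_{s+1}^{1-\theta}\le\bigl(e^{\mu'V_{s+1}}/q_{s+1}\bigr)^\theta .$$

We have $\bar r+r\mu'\le2$ and

$$g(\mu')\le\mu\,e^{r^2/4-r^2+r^2/2}=\mu\, e^{-r^2/4}\le\mu-r^3/20 .$$

Using Lemma 3 and $z^\theta\le z$ for $z\ge1$, we get

$$E(\Phi_{s+1}\mid\mathcal F_s)\le C\,e^{-r^3V_s/20}\,\Phi_s.\tag{5}$$

Set $V^*:=20r^{-3}\ln(2C)$, $D:=Ce^{(\mu+\gamma)V^*}$ and $K:=2De^{\gamma V^*}$. Then $K$ has the claimed size. Consider the potential $G_s:=2\Phi_s+Kh(x^{(s)})$ for $1\le s<t^*$. We distinguish two cases.

*Case 1: $V_s\ge V^*$.* By (5), $E(2\Phi_{s+1}\mid\mathcal F_s)\le\Phi_s$. The value of $h$ does not increase.

*Case 2: $V_s<V^*$.* By (5), $E(2\Phi_{s+1}\mid\mathcal F_s)\le2D$. By Lemma 4, each $y\in A_s$ is the next accepted solution with probability $p^{(s)}(y)/q_s\ge e^{-\gamma V^*}M(x^{(s)},y)$. All terms in (4) are non-negative, so $Kh$ decreases by at least $Ke^{-\gamma V^*}=2D$ in expectation.

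In both cases $E(G_s-G_{s+1}\mid\mathcal F_s)\ge\Phi_s\ge1/q_s$. We sum over $t\le s<\min\{t^*,N\}$, use $G_s\ge0$, and let $N\to\infty$. This bounds the expectation in the lemma by $G_t\le2\Phi_t+KB$. $\square$

At the beginning of a run, $V_t$ is large and Lemma 5 is of no use. We bridge this phase by giving the variance a weight that starts at $O(1/n)$ and grows geometrically.

**Theorem 6** *Let $n\ge3$ and $0<\rho<1$, and let $B$ be a fitness-based bound for $(f,a)$. With $K$ from Lemma 5, the runtime of the 1-ANT has the following properties.*

*a.) For all $\epsilon>0$ and $\lambda\ge1$,*

$$\mathrm{Prob}\Bigl(T>\lambda\bigl(KB+2(m+2)\,e^{(1+\bar r+\epsilon)m}\bigr)\Bigr)\le\frac1\lambda+\bigl((1+\epsilon)e^{-\epsilon}\bigr)^m .$$

*b.) $E(T)\le KB+5(m+2)(9n\ln n)^m$.*

**Proof:** Define $\mu_m:=r/4$ and $\mu_{t-1}:=g(\mu_t)$ for $t=m,\dots,1$. For $\mu\le r/4$ we have $g(\mu)\le(1-3r^2/4)\mu$, so that $\sum_{t=1}^mr\mu_t\le1/3$. Since $(1-r^2)^m\le1/n$,

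$$\mu_0V_0=\frac n4\cdot\frac r4\,(1-r^2)^m\prod_{t=1}^m(1+r\mu_t)\le\frac{e^{1/3}}{16}\le\frac16 .$$

Let $\Psi_t:=e^{\mu_tV_t}/q_t$ for $0\le t\le m$. Equation (1) and Lemma 5 give

$$E(T\mid\mathcal F_m)\le\sum_{t=0}^{m-1}\Psi_t+2\Psi_m+KB.\tag{6}$$

Fix $0<\theta<1$ and put $\kappa_t:=e^{\theta(\bar r+r\mu_t)}/(1-\theta)\ge1$. By Lemma 3, the sequence $\Psi_t^\theta/(\kappa_1\cdots\kappa_t)$ is a non-negative supermartingale. As $q_0=1$,

$$\Psi_0^\theta\,\kappa_1\cdots\kappa_m\le Q:=e^{\theta/2}\Bigl(\frac{e^{\theta\bar r}}{1-\theta}\Bigr)^m .$$

Thus $E(\Psi_t^\theta)\le Q$ for all $t\le m$. The maximal inequality for non-negative supermartingales yields $\mathrm{Prob}(\max_{t\le m}\Psi_t\ge z)\le Qz^{-\theta}$.

For a.), choose $\theta=\epsilon/(1+\epsilon)$ and $z=e^{1/2+(1+\bar r+\epsilon)m}$. Then $Qz^{-\theta}=((1+\epsilon)e^{-\epsilon})^m$. If all $\Psi_t$ are below $z$, the right side of (6) is at most $(m+2)z+KB$, and we apply Markov's inequality conditionally on $\mathcal F_m$.

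For b.), choose $\theta=1-1/(2n\ln n)$. Since $\ln\Psi_t\le n/16+n\ln n\le2n\ln n$, we have $\Psi_t\le e\Psi_t^\theta$. Hence $E(\Psi_t)\le eQ\le5(9n\ln n)^m$, and we take expectations in (6). $\square$

### 4.2 Lower Bounds

We now show that both start-up terms of Theorem 6 are needed. Lemma 1 suggests looking for a function whose selection says almost nothing about single bits.

Divide the positions into $k$ blocks, each of size at least $b:=\lfloor n/k\rfloor\ge n/(2k)$. Let $\chi_j(x)\in\{0,1\}$ be the parity of block $j$, and define

$$Y(x):=1+\sum_{j=1}^k2^{j-1}\chi_j(x),\qquad\mathrm{BlockParity}_k(x):=-Y(x).$$

The optima are the points with $Y=1$. This function is very easy for the (1+1) EA. Let $j(x)$ be the largest index of an odd block, or 0 if there is none. Flipping exactly one bit of block $j(x)$ and no other bit lowers $j(x)$, and has probability at least $b/(en)\ge1/(2ek)$. So $h(x)=2ek\,j(x)$ gives the fitness-based bound $B=2ek^2$.

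The next lemma says that the 1-ANT behaves like blind random search on this function as long as every block has some variance left.

**Lemma 7** *Let $s\ge1$ be an integer with $b(1-r^2)^s\ge16ks$, and let $2^k=y_0\ge y_1\ge\dots\ge y_s\ge1$ be integers. On $\mathrm{BlockParity}_k$, the probability that $Y(x^{(t)})=y_t$ for all $1\le t\le s$ and $q_s\le2y_s2^{-k}$ is at least*

$$\frac{1-o(1)}{y_0y_1\cdots y_{s-1}}.$$

*The $o(1)$ refers to $k\to\infty$ and is uniform in all other parameters.*

**Proof:** Call $p$ *balanced* if the sum of $v_i=p_i(1-p_i)$ over each block is at least $2ks$. The vector $p^{(0)}$ is balanced. Under a balanced $p$, the parities are independent and satisfy

$$\bigl|E\bigl((-1)^{\chi_j}\bigr)\bigr|=\prod_{i\text{ in block }j}\sqrt{1-4v_i}\le e^{-4ks}.$$

So each value of $Y$ has a probability between $2^{-k}/\kappa$ and $2^{-k}\kappa$, where $\kappa:=(1-e^{-4ks})^{-k}$. Note that $\kappa^s=1+o(1)$.

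Consider first the *free* process, which is Algorithm 1 with every sample accepted. Its positions evolve independently. By (3), and since the pheromone bounds can only increase the variance, $E(4v_i)\ge(1-r^2)^t$ after $t$ updates. For $t\le s$, the sum of the $4v_i\in[0,1]$ over a block therefore has mean at least $16ks$. By Chernoff bounds, it is below $8ks$ with probability at most $e^{-2ks}$. Thus $p^{(t)}$ is unbalanced with probability at most $ke^{-2ks}$.

Let $\mathcal E_t$ be the event that $Y(x^{(j)})=y_j$ and $p^{(j)}$ is balanced for all $1\le j\le t$. Let $P_t$ be its probability in the free process. Then $P_0=1$ and $P_{t+1}\ge P_t2^{-k}/\kappa-ke^{-2ks}$ for $t<s$. Hence

$$P_s\ge(2^k\kappa)^{-s}-kse^{-2ks}=(1-o(1))\,2^{-ks}.$$

A sequence $(x^{(1)},\dots,x^{(s)})$ in $\mathcal E_s$ has non-decreasing fitness. Its probability for the 1-ANT is therefore its probability in the free process divided by $q_0\cdots q_{s-1}$. On $\mathcal E_s$ we have $q_t\le\kappa y_t2^{-k}$ for $0\le t\le s$, and the lemma follows. $\square$

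**Theorem 8** *Let $\rho=\rho(n)$ be such that $\alpha\ln n\to\infty$.*

*a.) For $k=\lceil\ln^2n\rceil$, the runtime of the 1-ANT on $\mathrm{BlockParity}_k$ is at least $n^{(1-o(1))\min\{\alpha,\,(\ln n)/2\}}$ with probability $1-o(1)$.*

*b.) For $k=\lfloor n^{1/4}\rfloor$, its expected runtime on $\mathrm{BlockParity}_k$ is $n^{\Omega(\min\{m,\,n^{1/8}\})}$.*

**Proof:** For a.), let $s:=\lfloor\min\{k/2,\ \alpha\ln(n/(16k^3))\}\rfloor$. Then $s\to\infty$ and $b(1-r^2)^s\ge8k^2\ge16ks$, so Lemma 7 applies.

Let $U_1,\dots,U_s$ be independent and uniform on $(0,1)$, and put $Y_0:=2^k$ and $Y_t:=\lceil U_tY_{t-1}\rceil$. This chain follows a given sequence $y_1,\dots,y_s$ as in Lemma 7 with probability $1/(y_0\cdots y_{s-1})$. With $\Pi:=U_1\cdots U_s$, we have $2^k\Pi\le Y_s\le2^k\Pi+s$.

The variable $-\ln\Pi$ has mean and variance $s$. By Chebyshev's inequality, $|s+\ln\Pi|\le s^{2/3}$ with probability $1-o(1)$. In this case $2^k\Pi\ge4^s\Pi\ge s\ge2$ for large $n$, and so

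$$2\le Y_s\le2^{k+1}e^{-s+s^{2/3}}.$$

We sum Lemma 7 over all sequences whose last entry lies in this range. It follows that with probability $1-o(1)$, the solution $x^{(s)}$ is not optimal and $q_s\le4e^{-s+s^{2/3}}$. The next $\lfloor e^{s-2s^{2/3}}\rfloor$ samples are then all rejected with probability $1-o(1)$. Since $s\ge(1-o(1))\min\{\alpha,(\ln n)/2\}\ln n$, this proves a.).

For b.), let $s:=\lfloor\min\{(\alpha\ln n)/3,\ n^{1/8}\}\rfloor$. For large $n$ we have $s\ge1$ and $b(1-r^2)^s\ge n^{5/12}/2\ge16ks$. We keep only the term $t=s$ of (1). By Lemma 7,

$$E(T)\ge\sum_{2^k\ge y_1\ge\dots\ge y_s\ge2}\frac{1-o(1)}{y_0\cdots y_{s-1}}\cdot\frac{2^k}{2y_s}\;\ge\;\frac1{3\,s!}\Bigl(\sum_{y=2}^{2^k}\frac1y\Bigr)^s\;\ge\;\frac13\Bigl(\frac k{2s}\Bigr)^s .$$

As $k/(2s)=\Omega(n^{1/8})$, this is $n^{\Omega(s)}$. $\square$

### 4.3 The Thresholds

Fix a constant $d\ge1$, and let $\mathcal C$ be the class of all pairs $(f,a)$ on $n$ bits that have a fitness-based bound of at most $n^d$. For large $n$, it contains both functions of Theorem 8.

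**Theorem 9** *Let $\rho=\rho(n)\in(0,1)$.*

*a.) If $\rho=\Omega(1/n)$, then $K=O(1)$ and $\alpha=O(1)$. For every $(f,a)$ with a fitness-based bound $B$ and every $\lambda\ge1$,*

$$T\le\lambda\bigl(KB+n^{(1+r)\alpha+o(1)}\bigr)$$

*with probability at least $1-1/\lambda-o(1)$. In particular, $T$ is polynomial with probability $1-o(1)$ on every member of $\mathcal C$. For $\rho\ge7/n$, we have $(1+r)\alpha<0.98$.*

*b.) If $\rho=o(1/n)$, then $T=n^{\omega(1)}$ with probability $1-o(1)$ on some member of $\mathcal C$. Suppose in addition that $\rho\ge1/(n\ln^{1/3}n)$. Then $T\le n^{(1+o(1))/(2n\rho)^2}$ on every member and $T\ge n^{(1-o(1))/(2n\rho)^2}$ on some member, each with probability $1-o(1)$.*

*c.) If $\rho\ge n^{-1+\delta}$ for a constant $\delta>0$, then $E(T)=O\bigl(B+(n\ln n)^{\lceil1/\delta\rceil}\bigr)$ for every $(f,a)$ with a fitness-based bound $B$. If $\rho\le n^{-1+o(1)}$, then $E(T)=n^{\omega(1)}$ on some member of $\mathcal C$.*

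**Proof:** We use $(1+\epsilon)e^{-\epsilon}\le e^{-\min\{\epsilon,\epsilon^2\}/4}$.

In a.), we have $r=\Omega(1)$, so $K$ and $\alpha$ are bounded and $m=O(\ln n)$. The bound follows from Theorem 6 a.) with $\epsilon=(\ln n)^{3/4}/m$. For the statement on $\mathcal C$, take $\lambda=n$. If $\rho\ge7/n$, then $r\ge14/15$ and $(1+r)\alpha\le2/\ln(225/29)<0.98$.

In b.), we have $r\to0$ and $\alpha=(1\pm o(1))/(2n\rho)^2\to\infty$, so Theorem 8 a.) gives the superpolynomial bound. Under the additional assumption, $\alpha=O(\ln^{2/3}n)$, and the same theorem gives the precise lower bound. Moreover,

$$\ln K=O\bigl(\alpha\cdot\ln^{2/3}n\cdot(\ln\ln n)^2\bigr)=o(m)\qquad\text{and}\qquad\ln n=o(m).$$

Theorem 6 a.) with $\epsilon=m^{-1/3}$ and $\lambda=n$ now yields $T\le e^{(1+o(1))m}$ with probability $1-o(1)$.

In c.), the first assumption implies $1-r^2\le2(1-r)\le1/(n\rho)\le n^{-\delta}$. Then $m\le\lceil1/\delta\rceil$ and $K=O(1)$, and we apply Theorem 6 b.). The second assumption implies $1-r^2\ge1-r\ge n^{-o(1)}$. Then $\alpha\ln n\to\infty$, and we apply Theorem 8 b.). $\square$

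For instance, let $\rho\ge7/n$. With any fixed probability below 1, the 1-ANT computes a minimum spanning tree in time $O(n^2\log(nw_{\max}))$ and a $(1+\epsilon)$-approximate maximum matching in time $O(n^{2\lceil1/\epsilon\rceil})$, where $n$ is the number of edges. The transfer theorem of Neumann and Witt gives these bounds only when $\rho$ is at least about $1/3$.

## 5 1-ANT on Linear Functions

On a linear function, a small acceptance probability forces a bias of single bits. Lemma 2 turns this bias into a recovery of the acceptance probability, which allows a smaller evaporation factor.

**Theorem 10** *For every linear function and every $0<\rho<1$, the expected runtime of the 1-ANT is $O\bigl(n^5\ln n\cdot e^{22/(n\rho)}\bigr)$. In particular, it is polynomial if $\rho=\Omega(1/(n\log n))$.*

**Proof:** By the symmetries of the algorithm, we may assume $f(x)=\sum_iw_ix_i$ with $w_1\ge\dots\ge w_n\ge0$.

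We first bound the number of accepted solutions by the argument of Kötzing, Neumann, Sudholt and Wagner (2011). The level of $y$ is the largest $i\in\{0,\dots,n\}$ with $f(y)\ge w_1+\dots+w_i$. A point on level $i<n$ has a zero among its first $i+1$ bits, so setting its first zero to 1 raises its level. This map is at most $n$-to-one, and it decreases the sampling probability by a factor of at most $n-1$. Hence, as long as the optimum has not been found, each further accepted solution raises the level with probability at least $1/(1+n(n-1))\ge1/n^2$. Thus $E(t^*)\le n^3+1$.

Next we bound the waiting times. Let $c:=f(x^{(t)})$ for $t\ge1$ and $c:=0$ for $t=0$. By Lemma 11 in the appendix, there is an $\eta\ge0$ with $E(e^{\eta(f(x)-c)})\le2(nq_t)^{1/26}$ for $x$ sampled from $p^{(t)}$. The terms $\ell_i(x_i):=\eta w_ix_i-\ln E(e^{\eta w_ix_i})$ define an admissible function, and $e^{-\ell(x)}\le2(nq_t)^{1/26}$ for all $x\in A_t$. With $Z_t:=1/(nq_t)$ and $\beta:=1-r/26$, Lemma 2 and $\bar r+r\ln2\le3r$ give

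$$E(Z_{t+1}^\theta\mid\mathcal F_t)\le\frac{e^{3r\theta}}{1-\theta}\,Z_t^{\beta\theta}\qquad\text{for all }0<\theta<1 .$$

We iterate this with the exponents $\theta_j:=\beta^j(1-1/(n\ln n))$, $j\ge0$. We have $\sum_j3r\theta_j\le78$ and $1/(1-\theta_0)=n\ln n$. Since $\beta^{-i}-1\ge ir/26$,

$$\sum_{j\ge1}\ln\frac1{1-\theta_j}\le\sum_{j\ge1}\sum_{i\ge1}\frac{\beta^{ij}}i=\sum_{i\ge1}\frac1{i(\beta^{-i}-1)}\le\frac{26}r\cdot\frac{\pi^2}6\le\frac{43}r .$$

Also $Z_t\le n^n$, which implies $Z_t\le eZ_t^{\theta_0}$. So for all $t,s\ge0$,

$$E(1/q_{t+s}\mid\mathcal F_t)\le e^{79}\,n^2\ln n\cdot e^{43/r}\cdot Z_t^{\theta_s}.$$

The last factor is at most $e$ if $t=0$, and also if $s=s_0:=\lceil(26/r)\ln(n\ln n)\rceil$. In these two cases the right side is at most $L:=e^{80}n^2\ln n\cdot e^{43/r}$. From (1) we obtain

$$E(T)\le\sum_{s<s_0}E(1/q_s)+\sum_{t\ge0}E\bigl(1_{\{t<t^*\}}/q_{t+s_0}\bigr)\le\bigl(s_0+E(t^*)\bigr)L=O\bigl(n^5\ln n\cdot e^{44/r}\bigr).$$

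The theorem follows from $1/r\le1+1/(2n\rho)$. $\square$

By the lower bound for BinVal of Doerr, Neumann, Sudholt and Witt (2011), the range $\rho=\Omega(1/(n\log n))$ cannot be extended for the class of linear functions.

## Conclusions

The 1-ANT inherits all polynomial fitness-based bounds of the (1+1) EA with high probability precisely when $\rho=\Omega(1/n)$, and in expectation precisely when $\rho\ge n^{-1+\Omega(1)}$. The lower bounds for both thresholds come from the initial phase, in which the acceptance probability can fall while genetic drift reduces the variance. Linear functions are more tolerant by a logarithmic factor than the first threshold suggests.

Some questions remain. For $\rho=c/n$ with constant $c$, we have only shown that the exponent of the worst-case start-up time lies between $\alpha$ and $(1+r)\alpha$. The factor $K$ and the polynomial in Theorem 10 are large and have not been optimized. Finally, bounds that rely on random walks on plateaus lie outside our framework, and we do not know which of them carry over.

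## References

Dang, D.-C., Lehre, P. K., and Nguyen, P. T. H. (2019). Level-based analysis of the univariate marginal distribution algorithm. *Algorithmica*, **81**, 668–702.

Doerr, B. and Johannsen, D. (2007). Refined runtime analysis of a basic ant colony optimization algorithm. In *Proceedings of the IEEE Congress on Evolutionary Computation (CEC '07)*, 501–507.

Doerr, B., Johannsen, D., and Winzen, C. (2012). Multiplicative drift analysis. *Algorithmica*, **64**, 673–697.

Doerr, B., Neumann, F., Sudholt, D., and Witt, C. (2011). Runtime analysis of the 1-ANT ant colony optimizer. *Theoretical Computer Science*, **412**, 1629–1644.

Doerr, B. and Zheng, W. (2020). Sharp bounds for genetic drift in estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, **24**, 1140–1149.

Dorigo, M. and Blum, C. (2005). Ant colony optimization theory: A survey. *Theoretical Computer Science*, **344**, 243–278.

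Droste, S., Jansen, T., and Wegener, I. (2002). On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science*, **276**, 51–81.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM Journal on Computing*, **35**, 964–984.

Giel, O. and Wegener, I. (2003). Evolutionary algorithms and the maximum matching problem. In *Proceedings of STACS '03*, vol. 2607 of *LNCS*, 415–426. Springer.

Gutjahr, W. J. and Sebastiani, G. (2008). Runtime analysis of ant colony optimization with best-so-far reinforcement. *Methodology and Computing in Applied Probability*, **10**, 409–433.

He, J. and Yao, X. (2001). Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, **127**, 57–85.

Kergaßner, M., Keszocze, O., and Wanka, R. (2024). Markov chain-based optimization time analysis of bivalent ant colony optimization for sorting and LeadingOnes. In *Proceedings of GECCO '24*. arXiv:2405.03353.

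Kötzing, T., Neumann, F., Sudholt, D., and Wagner, M. (2011). Simple max-min ant systems and the optimization of linear pseudo-Boolean functions. In *Proceedings of FOGA '11*. arXiv:1007.4707.

Neumann, F., Sudholt, D., and Witt, C. (2009). Analysis of different MMAS ACO algorithms on unimodal functions and plateaus. *Swarm Intelligence*, **3**, 35–68.

Neumann, F. and Wegener, I. (2004). Randomized local search, evolutionary algorithms, and the minimum spanning tree problem. In *Proceedings of GECCO '04*, vol. 3102 of *LNCS*, 713–724. Springer.

Neumann, F. and Witt, C. (2006). Runtime analysis of a simple ant colony optimization algorithm. In *Proceedings of ISAAC '06*. Springer. Also ECCC Report TR06-084.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

## A Appendix

### A Converse to the Chernoff Bound

We use the following theorem of Feige (2006), which Dang, Lehre and Nguyen (2019) applied to an estimation-of-distribution algorithm. If $X$ is a sum of independent non-negative random variables, each with expectation at most 1, then for every $\delta>0$,

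$$\mathrm{Prob}\bigl(X<E(X)+\delta\bigr)\ge\min\{\delta/(1+\delta),\,1/13\}.$$

**Lemma 11** *Let $f(x)=\sum_iw_ix_i$ with $w_1\ge\dots\ge w_n\ge0$, and let $x$ be sampled from $p\in[1/n,1-1/n]^n$. Let $c\le\max f$ and $q:=\mathrm{Prob}(f(x)\ge c)$. Then there is an $\eta\ge0$ with*

$$W(\eta):=E\bigl(e^{\eta(f(x)-c)}\bigr)\le2(nq)^{1/26}.$$

**Proof:** If $c=\max f$, then $W(\eta)\to q<2(nq)^{1/26}$ as $\eta\to\infty$. So let $c<\max f$.

Consider the product distribution $\pi(x):=p(x)e^{\eta(f(x)-c)}/W(\eta)$. The expectation $E_\pi(f)$ is continuous in $\eta$ and tends to $\max f$. Choose the smallest $\eta\ge0$ with $E_\pi(f)\ge c$. Then $\eta(E_\pi(f)-c)=0$, so the relative entropy of $\pi$ with respect to $p$ equals $-\ln W(\eta)$. The log-sum inequality, applied to a non-empty set $G$ and its complement, gives

$$-\ln W(\eta)\ge\pi(G)\ln\bigl(1/p(G)\bigr)-\ln2 .$$

It therefore suffices to find a set $G$ with $\pi(G)\ge1/26$ and $p(G)\le nq$.

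Let $z_i$ be the probability of $x_i=0$ under $\pi$. If $\sum_iz_i<1/2$, take $G=\{(1,\dots,1)\}$. Otherwise, let $J$ be minimal with $z_1+\dots+z_J\ge1/2$, and let $G$ be the set of all $x$ with

$$x_1=\dots=x_{J-1}=1\qquad\text{and}\qquad\sum_{i>J}w_i(1-x_i)\le\sum_{i>J}w_iz_i+\frac{w_J}2 .$$

Under $\pi$, the two conditions are independent. The first has probability at least $1/2$ by a union bound. The second is trivial if $w_J=0$. Otherwise it has probability at least $1/13$, by Feige's theorem applied to the variables $w_i(1-x_i)/w_J$ with $\delta=1/2$. Thus $\pi(G)\ge1/26$.

If $x\in G$ and $x_J=1$, then

$$\max f-f(x)\le\sum_{i>J}w_iz_i+\frac{w_J}2\le\sum_{i=1}^nw_iz_i=\max f-E_\pi(f),$$

so that $f(x)\ge c$. Membership in $G$ does not depend on $x_J$. Hence $q\ge p_J\,p(G)\ge p(G)/n$, as required. $\square$
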